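# A Critical Learning Rate for Entropy-Regularized Natural Policy Gradient Methods with Inexact Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its soft Q-function estimates carry an entrywise error $\delta$, the entropy-regularized natural policy gradient (NPG) method is known to converge linearly down to an error floor. The standard bound on this floor is linear in $\delta$ and diverges as the learning rate $\eta$ tends to zero.

This paper shows that the worst-case floor has a phase transition in the learning rate, governed by $\mathsf R=\frac{\eta\delta^2}{(1-\gamma)^2\tau}$. Here $\gamma$ is the discount factor and $\tau$ is the regularization parameter. Below the transition, the floor does not depend on $\eta$, and no Markov decision process is worse than one with a single state, up to a constant factor. Above it, errors compound along the horizon. For $\delta\le\tau$, the floor jumps from order $\frac{\delta^2}{(1-\gamma)\tau}$ to order $\frac{\tau}{1-\gamma}$. Our upper and lower bounds match on both sides, for all $0<\eta\le\frac{1-\gamma}{\tau}$. For small learning rates, they place the transition between $\mathsf R=4$ and $\mathsf R=8$.

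## 1 Introduction

NPG methods (Kakade, 2002) are usually run with entropy regularization and with an estimated Q-function. This paper asks how the learning rate determines the accuracy they eventually reach.

### 1.1 Background and motivation

Cen, Cheng, Chen, Wei and Chi (2022, Theorem 2) proved that approximate entropy-regularized NPG converges linearly to within order

$$\frac{\delta}{1-\gamma}\Big(1+\frac{\gamma}{\eta\tau}\Big)$$

of the regularized optimum. This bound is smallest at the largest learning rate, where the method is soft policy iteration. It therefore suggests that cautious updates are the most sensitive to evaluation errors. Analyses based on mirror descent suggest the opposite, since they contain an error term that grows with the stepsize (Lan, 2023).

Neither picture describes the worst case. When $\delta$ is small relative to $\tau$, the floor is flat in $\eta$ up to a critical learning rate, and then it jumps.

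### 1.2 This paper

**Settings.** For $\delta>0$ and $0<\eta\le\frac{1-\gamma}{\tau}$, we study the update

$$\pi^{(t+1)}(a|s)\propto\pi^{(t)}(a|s)^{1-\frac{\eta\tau}{1-\gamma}}\exp\Big(\frac{\eta\,\widehat Q^{(t)}_\tau(s,a)}{1-\gamma}\Big),\qquad\big\|\widehat Q^{(t)}_\tau-Q^{(t)}_\tau\big\|_\infty\le\delta,\tag{1}$$

where $Q_\tau^{(t)}$ is the soft Q-function of $\pi^{(t)}$. The *worst-case floor* is

$$\mathsf{Floor}:=\sup\ \limsup_{t\to\infty}\big\|V^\star_\tau-V^{(t)}_\tau\big\|_\infty .$$

The supremum runs over finite Markov decision processes (MDPs) with discount $\gamma$, initial policies with full support, and error sequences allowed by (1). The answer involves three quantities:

$$\mathsf F_0:=\frac{\min\{\delta,\,\delta^2/\tau\}}{1-\gamma},\qquad\mathsf F_1:=\frac{\min\{\delta,\,\eta\delta^2/(1-\gamma)\}}{(1-\gamma)^2},\qquad\mathsf R:=\frac{\eta\delta^2}{(1-\gamma)^2\tau}.$$

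**Our contributions.**

- **No compounding below the critical learning rate.** If $\mathsf R$ is below an absolute constant, then $\mathsf{Floor}\asymp\mathsf F_0$. When $\eta\ll\frac{1-\gamma}{\tau}$, any constant smaller than $4$ works (Theorem 2).
- **Compounding above it.** If $\mathsf R$ exceeds an absolute constant, then $\mathsf{Floor}\asymp\mathsf F_0+\mathsf F_1$. When $\eta\ll\frac{1-\gamma}{\tau}$, any constant larger than $8$ works (Theorems 1 and 3).
- **Non-asymptotic guarantees.** In both regimes, the last iterate reaches the floor in an order of $\frac1{1-\gamma}+\frac{1-\gamma}{\eta\tau}$ iterations, up to a logarithmic factor. No assumption on state coverage is needed.

**Comparisons with prior art.** Table 1 lists the floors. Zhan et al. (2023) extended the guarantee of Cen et al. to general convex regularizers, with a floor that also deteriorates for small stepsizes. Lan (2023) bounded the effects of the bias and the second moment of the errors, measuring performance under a stationary distribution of the optimal policy. Our Theorem 1 adapts that style of argument to the sup norm. The main new results are Theorems 2 and 3, which identify when the stepsize-dependent term is really present.

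| Paper | Regime | Order of the floor | Matching lower bound |
|---|---|---|---|
| Bertsekas and Tsitsiklis (1996) | unregularized policy iteration | $\frac{\delta}{(1-\gamma)^2}$ | yes |
| Cen et al. (2022) | all $\eta$ | $\frac{\delta}{1-\gamma}\big(1+\frac{\gamma}{\eta\tau}\big)$ | no |
| **this work** | small $\mathsf R$ | $\mathsf F_0$ | yes |
| **this work** | large $\mathsf R$ | $\mathsf F_0+\mathsf F_1$ | yes |

*Table 1: Error floors under an entrywise evaluation error $\delta$.*

### 1.3 Other related works

For value-based methods, Kullback–Leibler (KL) regularization averages errors over iterations (Vieillard et al., 2020). The StaQ paper (2025) gives upper bounds for entropy-regularized policy mirror descent that track the individual errors. Scherrer and Lesner (2012) reduced the floor of approximate policy iteration by using non-stationary policies. Second-order dependence on the estimation error is known for plug-in solutions of regularized problems; see, for example, Liu (2026).

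Without noise, contraction factors sharper than $1-\eta\tau$ appear in Lan (2023), Liu, Li and Wei (2024), and Chen et al. (2026). The last of these also uses geometric weighting of the iterates.

### 1.4 Notation

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. A subscript $\epsilon$ lets the constant depend on $\epsilon$. Unmarked norms are sup norms. Inner products and KL divergences are taken over actions at a fixed state. Scalar functions and inequalities apply entrywise.

## 2 Model and algorithm

### 2.1 Problem settings

Consider a finite MDP with transition kernel $P$, real-valued reward $r$ and discount $\gamma\in(0,1)$. For a function $v$ of the state, let $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$ and $P_\pi v=\langle\pi,Pv\rangle$. The soft value functions satisfy

$$Q^\pi_\tau=r+\gamma PV^\pi_\tau,\qquad V^\pi_\tau=\langle\pi,\,Q^\pi_\tau-\tau\log\pi\rangle .$$

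The optimal regularized policy $\pi^\star$ is characterized by $\tau\log\pi^\star=Q^\star_\tau-V^\star_\tau$ (Nachum et al., 2017). In particular, any policy $\pi$ with full support is optimal for the reward $r=\tau\log\pi$. We therefore specify examples through $P$ and $\pi^\star$.

### 2.2 The algorithm in normalized form

Set

$$H=\frac1{1-\gamma},\qquad\beta=\frac{\eta\tau}{1-\gamma},\qquad\alpha=1-\beta,\qquad\sigma=\frac\delta\tau,\qquad\kappa=\min\{\sigma,\sigma^2\}.$$

Then $\mathsf R=H\beta\sigma^2$, $\mathsf F_0=\tau H\kappa$ and $\mathsf F_1=\tau H^2\min\{\sigma,\beta\sigma^2\}$. Write $\pi_t=\pi^{(t)}$ and

$$\Delta_t=\frac{V^\star_\tau-V^{(t)}_\tau}\tau,\qquad q_t=\gamma P\Delta_t,\qquad\zeta_t=\frac{\widehat Q^{(t)}_\tau-Q^{(t)}_\tau}\tau,\qquad\lambda_t=\log\frac{\pi^\star}{\pi_t},\qquad\ell_0=\|\lambda_0\|.$$

We call $\Delta_t\ge0$ the *gap*. With $\mathcal T_\pi v:=\mathsf{KL}(\pi\|\pi^\star)+\gamma P_\pi v$, the Bellman equation and the update (1) read

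$$\Delta_t=\langle\pi_t,\,q_t-\lambda_t\rangle=\mathcal T_{\pi_t}\Delta_t,\tag{2}$$

$$\lambda_{t+1}=\alpha\lambda_t+\beta(q_t-\zeta_t)-c_t,\qquad\|\zeta_t\|\le\sigma,\tag{3}$$

where the normalizer $c_t$ depends only on the state. Iterating the monotone contraction $\mathcal T_{\pi_t}$ gives a comparison principle: for any scalar $c$,

$$\mathcal T_{\pi_t}v\le v+c\quad\Longrightarrow\quad\Delta_t\le v+Hc.\tag{4}$$

For example, $v=0$ gives $\Delta_0\le H\ell_0$.

Finally, define the running average $u_0=0$, $u_{t+1}=\alpha u_t+\beta\Delta_t$. Unrolling (3) gives

$$\pi_t\propto\pi^\star\exp(-\gamma Pu_t+E_t),\qquad\|E_t\|\le\sigma_t:=\sigma+\alpha^t\ell_0.\tag{5}$$

### 2.3 A warm-up example: a single state

Take an absorbing state whose actions are split into two groups. Let $\pi^\star$ be uniform within each group, with log-odds $-\sigma$ for the first group. We call such a state a *sink*.

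**Lemma 1 (Steering a sink).** *Let $0<\epsilon\le1/8$. There is an interval $I\subset[0,H\kappa]$ of length $\epsilon H\kappa/8$ with the following property. Every sequence in $I$ whose increments are at most $(1-2\epsilon)\mathsf R/4$ in absolute value is the gap sequence of a run of (1) at the sink.*

*Proof.* Consider policies that are uniform within groups and have log-odds $x-\sigma$. Their gap is $H\psi(x)$, where $\psi(x)$ is the KL divergence to $\pi^\star$. Direct calculation gives

$$\psi'(x)=\frac{x}{4\cosh^2((x-\sigma)/2)},\qquad\psi(\sigma)=\log\cosh(\sigma/2)\le\kappa.$$

On $[\sigma-\epsilon\min\{1,\sigma\},\,\sigma]$ we have $\psi'\ge(1-2\epsilon)\sigma/4$. The image of this range under $H\psi$ thus contains an interval $I$ of the stated length.

A sequence as in the lemma corresponds to points $x_t\in[0,\sigma]$ with $|x_{t+1}-x_t|\le\beta\sigma$. At a sink, $q_t$ does not depend on the action. By (3), the errors $\zeta_t=\pm(x_{t+1}-\alpha x_t)/(2\beta)$ on the two groups produce these points, and they have magnitude at most $\sigma$. ∎

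A constant sequence shows that $\mathsf{Floor}\ge\mathsf F_0/64$ for every learning rate. The lemma also explains $\mathsf R$: errors can increase the gap at a speed of about $\mathsf R/4$ per iteration.

## 3 Main results

### 3.1 A bound for all learning rates

**Theorem 1 (General upper bound).** *Let $\bar\rho=1-\frac12\min\{\beta,1-\gamma\}$. Every run of (1) satisfies, for all $t\ge0$,*

$$\big\|V^\star_\tau-V^{(t+1)}_\tau\big\|\le5\tau H^2\ell_0\,\bar\rho^{\,t}+6\mathsf F_0+4\mathsf F_1.$$

The floor therefore stays bounded as $\eta\to0$.

The theorem also applies to the original MDP. With $A$ actions, take $\tau=\delta/\log(eA)$ and $\eta=(1-\gamma)^2/\delta$. Then $\mathsf F_0$, $\mathsf F_1$ and the regularization bias $\tau H\log A$ are all at most $\frac{\delta}{1-\gamma}$. So the last iterate is $O(\frac\delta{1-\gamma})$-optimal for the unregularized problem after $\widetilde O(\frac1{1-\gamma})$ iterations.

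### 3.2 Below the critical learning rate

Let $t_0:=(H+1/\beta)\log\big(2+H(1+\ell_0)/\kappa\big)$.

**Theorem 2 (No compounding).** *There are absolute constants $c,C>0$ such that every run of (1) obeys the following.*

*(a) If $\mathsf R\le c$, then $\|V^\star_\tau-V^{(t)}_\tau\|\le C\mathsf F_0$ for all $t\ge Ct_0$.*

*(b) Let $0<\epsilon\le1/8$. If $\mathsf R\le4(1-7\epsilon)$ and $\beta\le\epsilon^2$, then $\|V^\star_\tau-V^{(t)}_\tau\|\le C\mathsf F_0/\epsilon^2$ for all $t\ge Ct_0/\epsilon$.*

For $\delta\le\tau$, Theorem 1 certifies the floor $\mathsf F_0$ only when $\eta\lesssim(1-\gamma)^2/\tau$. Theorem 2 allows learning rates that are $(\tau/\delta)^2$ times larger.

### 3.3 Above the critical learning rate

**Theorem 3 (Compounding).** *There is an absolute constant $C$ such that the following holds.*

*(a) If $\mathsf R\ge C$, there are a deterministic MDP and a periodic error sequence, fixed in advance, such that every initial policy with full support leads to*

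$$\liminf_{t\to\infty}\big\|V^\star_\tau-V^{(t)}_\tau\big\|\gtrsim\mathsf F_0+\mathsf F_1.$$

*(b) For each $0<\epsilon\le1/8$ there is $\beta_0(\epsilon)>0$ such that the same holds, with $\gtrsim_\epsilon$, whenever $\mathsf R\ge8(1+10\epsilon)$ and $\beta\le\beta_0(\epsilon)$.*

The theorems have the following consequences.

- **The jump.** Suppose $\tau\sqrt{1-\gamma}\ll\delta\ll\tau$. As $\eta$ crosses the range from $4$ to $8$ times $(1-\gamma)^2\tau/\delta^2$, the floor grows by a factor of order $(\tau/\delta)^2$. For instance, let $\delta=\tau H^{-1/4}$ with $H$ large. The floor has order $\tau\sqrt H$ at $\beta=3/\sqrt H$ and order $\tau H$ at $\beta=9/\sqrt H$.
- **Persistence.** The lower bound applies to every late iterate, and it applies even when the algorithm starts at $\pi^\star$.
- **Q-functions.** The upper bounds transfer to soft Q-functions because $\|q_t\|\le\gamma\|\Delta_t\|$. The lower bounds transfer, up to a factor $\gamma$, after adding one state that leads to the worst state.

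## 4 Analysis

### 4.1 Main pillars

Averaging (3) against an arbitrary policy $p$ gives the three-point identity of mirror descent:

$$\beta\big(\mathcal T_p\Delta_t-\langle p,\zeta_t\rangle\big)+\alpha\,\mathsf{KL}(p\|\pi_t)-\mathsf{KL}(p\|\pi_{t+1})=c_t.\tag{6}$$

**Approximate monotonicity.** The first lemma sharpens Lemma 4 of Cen et al. (2022) by keeping both KL terms of their performance improvement identity. Define

$$\nu:=\min\Big\{2H\sigma,\ \frac{\mathsf R}{4-2\beta}\Big\}.$$

**Lemma 2.** *For all $t\ge0$,*

$$\Delta_{t+1}\le\Delta_t+\nu\qquad\text{and}\qquad\Delta_t\le u_t+2H\kappa+H\alpha^t\ell_0.$$

*Proof.* See Appendix A.1. ∎

**An asymmetric divergence.** Let $f(x)=e^{-x}-1+x$, so that $\mathsf{KL}(\pi^\star\|\pi_t)=\langle\pi^\star,f(\lambda_t)\rangle$. Split $f=f_++f_-$, where $f_+(x)=f(\max\{x,0\})$ and $f_-(x)=f(\min\{x,0\})$. The part $f_-$ accounts for actions that receive too much weight. We reweight it according to the most recent step $y$:

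$$G_x(y):=f_+(x+y)+e^yf_-(x+y).$$

The second derivative of $f$ is unbounded. The reweighting gives a Taylor remainder that is bounded uniformly in $x$.

**Lemma 3.** *For each $x\in\mathbb R$ there is a convex function $\phi_x$ such that, for all $y\in\mathbb R$ and $0\le k\le1/2$,*

$$G_x(y)\le f(x)+\big(f'(x)+f_-(x)\big)y+\phi_x(y),\qquad\phi_x(y)\le e^y-1-y,\qquad\phi_x(-kx)\le k^2f(x).$$

*Proof.* See Appendix A.2. ∎

### 4.2 Analysis for general learning rates (Theorem 1)

Let $D_t=\mathsf{KL}(\pi^\star\|\pi_t)$ and $\rho=1-\beta/2$, so that $\alpha\le\rho^2$. Lemma 2 and (2) give $\mathcal T_{\pi_{t+1}}\Delta_t\ge\Delta_{t+1}-\nu$. Pinsker's inequality gives

$$\langle\pi_{t+1}-\pi^\star,\zeta_t\rangle\le\sigma\min\big\{2,\sqrt{2D_{t+1}}\big\}\le\tfrac12D_{t+1}+2\kappa.$$

Comparing $p=\pi^\star$ with $p=\pi_{t+1}$ in (6) therefore yields

$$\beta(\Delta_{t+1}-\gamma P_{\pi^\star}\Delta_t)\le\rho^2D_t-\rho D_{t+1}+\beta(2\kappa+\nu).\tag{7}$$

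Put $S_t=\beta\sum_{i\le t}\rho^{t-i}\Delta_i$. Summing (7) with these weights telescopes the divergences and leaves

$$\|S_t\|\le\gamma\|S_{t-1}\|+2H\ell_0\rho^t+4\kappa+2\nu,\qquad\|S_0\|\le H\ell_0.$$

Since $\rho\le\bar\rho$ and $\sum_{i\le t}\gamma^{t-i}\bar\rho^{\,i}\le2H\bar\rho^{\,t}$, we obtain

$$\|u_{t+1}\|\le\|S_t\|\le4H^2\ell_0\bar\rho^{\,t}+4H\kappa+2H\nu.\tag{8}$$

The second bound of Lemma 2 and $\tau H\nu\le2\mathsf F_1$ finish the proof. ∎

### 4.3 Analysis below the critical learning rate (Theorem 2)

Inequality (7) pays the drift $\nu$ at every state that $\pi^\star$ visits, which produces the term $H\nu$. We now make the drift act multiplicatively. It will inflate a potential by about $e^{\beta\nu}$ per iteration, while regularization shrinks the same potential by about $e^{-\beta}$. The two effects balance at $\nu=1$, that is, at $\mathsf R\approx4$.

**Proposition 1.** *Let $0<\epsilon\le1/8$, $\beta\le\epsilon^2$, $\sigma\le\epsilon/2$ and $\nu\le1-6\epsilon$. Then $\|\Delta_T\|\le9H\sigma^2/\epsilon$ whenever*

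$$T\ge\frac1\epsilon\Big(3\|\Delta_0\|+\frac1\beta\log\frac{2+\ell_0}{\beta\sigma^2}\Big).$$

*Proof.* Fix a state and let $\mathbb E$ denote the average over actions drawn from $\pi^\star$. Set $\theta=1/(1-2\epsilon)$.

**Step 1: unnormalized iterates.** In the spirit of the auxiliary sequence of Cen et al. (2022), define

$$z_t=\beta(q_t-\Delta_t),\qquad\Lambda_0=\lambda_0,\qquad\Lambda_{t+1}=\alpha\Lambda_t+z_t-\beta\zeta_t,\qquad y_t=\Lambda_{t+1}-\Lambda_t.$$

By (3), $\Lambda_t=\lambda_t-g_t$ for some $g_t$ that does not depend on the action. Thus $\pi^\star e^{-\Lambda_t}=e^{g_t}\pi_t$, and (2) gives $\langle\pi_t,z_t-\beta\Lambda_t\rangle=\beta g_t$. Since $ge^g\ge e^g-1$ for all real $g$,

$$\mathbb E\big[f'(\Lambda_t)(z_t-\beta\Lambda_t)\big]=\mathbb Ez_t-\beta\,\mathbb E\Lambda_t-\beta g_te^{g_t}\le\mathbb Ez_t-\beta\,\mathbb Ef(\Lambda_t).$$

For $|k|\le1/2$ we have $\sup_x\{-kf'(x)-f(x)\}=-k-\log(1-k)\le k^2$. Applying this with $k=\zeta_t/\epsilon$ handles the error term in $y_t$, and gives

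$$\mathbb E[f'(\Lambda_t)y_t]\le\mathbb Ez_t-(1-\epsilon)\beta\,\mathbb Ef(\Lambda_t)+\beta\sigma^2/\epsilon.\tag{9}$$

**Step 2: one step of the potential.** Define

$$J_{t+1}:=\mathbb E\,G_{\Lambda_t}(y_t)=\mathbb E\big[f_+(\Lambda_{t+1})+e^{y_t}f_-(\Lambda_{t+1})\big]\ge0.$$

The step $y_t$ is the convex combination of $\theta z_t$, $-\beta\zeta_t/\epsilon$ and $-\beta\Lambda_t/\epsilon$ with weights $1/\theta$, $\epsilon$ and $\epsilon$. Lemma 3, together with $e^v-1-v\le v^2$ for $|v|\le1$, gives

$$\phi_{\Lambda_t}(y_t)\le\frac{e^{\theta z_t}-1}\theta-z_t+\frac{\beta^2\sigma^2}\epsilon+\epsilon\beta f(\Lambda_t).$$

Combining this with Lemma 3 and (9), we get

$$J_{t+1}\le\mathbb E\big[(\alpha+2\epsilon\beta)f(\Lambda_t)+y_tf_-(\Lambda_t)\big]+\frac{\mathbb Ee^{\theta z_t}-1}\theta+\frac{2\beta\sigma^2}\epsilon.\tag{10}$$

**Step 3: using approximate monotonicity.** For $t\ge1$, let $d_t=\beta(\nu+\Delta_{t-1}-\Delta_t)$. Lemma 2 gives $d_t\ge0$ and $q_t\le q_{t-1}+\nu$. Hence

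$$y_t=\alpha y_{t-1}+(z_t-z_{t-1})-\beta(\zeta_t-\zeta_{t-1})\le\alpha y_{t-1}+d_t+\epsilon\beta.$$

Because $1/\alpha\le\theta$, the coefficient of $f_-(\Lambda_t)$ in (10) satisfies

$$\alpha+2\epsilon\beta+y_t\le\alpha\big(1+y_{t-1}+\theta(3\epsilon\beta+d_t)\big)\le e^{y_{t-1}}\,e^{-\beta+\theta(3\epsilon\beta+d_t)}.$$

The coefficient of $f_+(\Lambda_t)$ obeys the same bound without the factor $e^{y_{t-1}}$. So the first term of (10) is at most $e^{-\beta+\theta(3\epsilon\beta+d_t)}J_t$.

Now set

$$Z_t=e^{\theta\beta\Delta_t},\qquad W_t=Z_{t-1}J_t,\qquad\rho=e^{-\epsilon\beta},\qquad\chi=2\theta\beta\sigma^2/\epsilon\le1/4.$$

We have $Z_te^{\theta d_t}=e^{\theta\beta\nu}Z_{t-1}$ and $\theta(3\epsilon+\nu)\le1-\epsilon$. Jensen's inequality gives $Z_t\,\mathbb Ee^{\theta z_t}=\mathbb Ee^{\theta\beta q_t}\le(P_{\pi^\star}Z_t)^\gamma$. Multiplying (10) by $\theta Z_t$ therefore yields

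$$\theta(W_{t+1}-\rho W_t)\le(P_{\pi^\star}Z_t)^\gamma-(1-\chi)Z_t.\tag{11}$$

Unlike (7), this inequality has no additive term in $\nu$.

**Step 4: a maximum principle.** Let a bar denote the average over $1\le t\le T$ with weights proportional to $\rho^{T-t}$. Average (11), using $W_{T+1}\ge0$ and the concavity of $v\mapsto v^\gamma$:

$$(1-\chi)\bar Z\le\|\bar Z\|^\gamma+\theta\rho^T\|W_1\|.\tag{12}$$

To bound $W_1$, note that $f_+(\Lambda_1)\le\ell_0+\beta\|\Delta_0\|+1$ and $\mathbb E[e^{y_0}f_-(\Lambda_1)]\le\mathbb Ee^{-\lambda_0}=1$. Hence $\|W_1\|\le(2+\ell_0)e^{3\beta\|\Delta_0\|}$. By the choice of $T$, the last term of (12) is at most $\chi$.

Take the maximum over states in (12) and use $\bar Z\ge1$. This gives $\|\bar Z\|^{-1/H}\ge1-2\chi$. By Jensen's inequality,

$$\theta\beta\bar\Delta\le\log\|\bar Z\|\le4H\chi,\qquad\text{so}\qquad\bar\Delta\le8H\sigma^2/\epsilon.$$

Finally, $\Delta_T\le\Delta_t+(T-t)\nu$, and the weighted average of $T-t$ is at most $1/(\epsilon\beta)$. Since $\nu\le H\beta\sigma^2$, the proposition follows. ∎

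**Proof of Theorem 2(b).** The hypotheses imply $\nu\le1-6\epsilon$ and $\mathsf F_1\le\tau H\mathsf R\le4\tau H$. If $\sigma>\epsilon/2$, then $\mathsf F_1\le16\mathsf F_0/\epsilon^2$. If $\sigma\le\epsilon/2$ and $\beta\le1/H$, then $\mathsf F_1\le\mathsf F_0$. In both cases Theorem 1 suffices.

In the remaining case, Theorem 1 and (8) give a time $t_1\lesssim t_0$ at which $\|\Delta_{t_1}\|$, $\|u_{t_1}\|$ and $\sigma_{t_1}$ are all $\lesssim H$. By (5), also $\|\lambda_{t_1}\|\le2(\|u_{t_1}\|+\sigma_{t_1})\lesssim H$. Apply Proposition 1 to the run restarted at $t_1$. Since $\beta>1/H$, it needs $\lesssim t_0/\epsilon$ further iterations. ∎

**Proof of Theorem 2(a).** For $\beta\le1/64$, use part (b) with $\epsilon=1/8$. For $\beta>1/64$, factors of $1/\beta$ are harmless and a one-step argument suffices. It is given in Appendix B. ∎

### 4.4 Analysis above the critical learning rate (Theorem 3)

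By (5), the algorithm ranks actions by averaged past values. We offer it sinks that oscillate out of phase, so that it keeps choosing those that are getting worse. Oscillating payoffs were used against exponential weights by Even-Dar et al. (2008). We accumulate the resulting loss along a chain, as Bertsekas and Tsitsiklis (1996, Example 6.4) did for policy iteration.

Take $\epsilon=1/8$ for part (a). A single sink already yields the term $\mathsf F_0$. Since $\mathsf F_1\le H\mathsf F_0$, we may assume that $H$ exceeds any given function of $\epsilon$, and in particular that $\gamma\ge1-\epsilon$.

**Step 1: oscillating sinks.** Let $b>0$ be chosen later, and put $B_0=\frac2\epsilon\log\frac{2\pi}{\sqrt\epsilon}$. Let $N\ge2$ be the smallest integer for which $\omega:=2\sin(\pi/N)$ satisfies $\omega^2\le\beta b/B_0$. Then

$$B:=\beta b/\omega^2\ge B_0,\qquad\omega\ge\min\big\{2,\ \tfrac12\sqrt{\beta b/B_0}\big\}.\tag{13}$$

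Let $U^\circ$ be the midpoint of $\gamma I$, with $I$ from Lemma 1. Define

$$U_t=U^\circ-B\cos(2\pi t/N),\qquad Y_t=U_t+(U_{t+1}-U_t)/\beta,$$

so that $U_{t+1}=\alpha U_t+\beta Y_t$. The sinusoid $Y_t-U^\circ$ has amplitude at most $\frac b\omega(1+\frac\beta\omega)$, and its increments are at most $\omega$ times its amplitude. Suppose that

$$b\Big(1+\frac\beta\omega\Big)\le\frac{\gamma(1-2\epsilon)\mathsf R}4,\qquad\frac{2b}\omega\Big(1+\frac\beta\omega\Big)\le\frac{\gamma\epsilon H\kappa}8.\tag{14}$$

Lemma 1 then provides sinks indexed by $i\in\mathbb Z_N$, driven by periodic errors, with $\gamma\Delta_t(\text{sink }i)=Y_{t+i}$.

Let $\mu_i\propto e^{-U_i}$ be a probability vector on $\mathbb Z_N$. It is symmetric under $i\mapsto-i$, so

$$\Gamma:=\sum_i\mu_i(Y_i-U_i)=\frac1{2\beta}\sum_i\mu_i(U_{i+1}-2U_i+U_{i-1})=\frac b2\sum_i\mu_i\cos\frac{2\pi i}N .$$

At least a fraction $\sqrt\epsilon/(2\pi)$ of these cosines are at least $1-\epsilon/2$. Convexity of the log-partition function in $B$ gives

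$$B\sum_i\mu_i\cos\frac{2\pi i}N\ \ge\ \log\Big(\frac1N\sum_ie^{B\cos(2\pi i/N)}\Big)\ \ge\ (1-\epsilon)B.$$

Hence $\Gamma\ge(1-\epsilon)b/2$. Our choices of $b$ will ensure $\Gamma>1$.

**Step 2: a chain that accumulates the loss.** Add states $0,1,\dots,n$ with $n=\lceil H\rceil$, and make no evaluation errors at them. State $0$ is absorbing and follows $\pi^\star$. At state $k\ge1$, the action "continue" leads to $k-1$, and action $i\in\mathbb Z_N$ leads to sink $i$. Under $\pi^\star$ these actions have probabilities $1-p_k$ and $p_k/N$.

We construct a run whose gap $\Delta(k)$ at each chain state is constant in time. Suppose this holds at $k-1$. Then (3) is solved at $k$ by

$$\pi_t(\text{continue}\,|\,k)=(1-p_k)\,e^{w_k-\gamma\Delta(k-1)},\qquad\pi_t(i\,|\,k)=\frac{p_k}N\,e^{w_k-U_{t+i}}.$$

By cyclic symmetry, the normalizer $w_k$ does not depend on $t$.

Choose $p_k\in(0,1)$ so that the probability of continuing equals $1/\Gamma$. Then $w_k\ge\gamma\Delta(k-1)-\log\Gamma$, and (2) gives

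$$\Delta(k)=w_k+(1-1/\Gamma)\,\Gamma\ \ge\ \gamma\Delta(k-1)+\Gamma-1-\log\Gamma.$$

Consequently,

$$\Delta(n)\ge(1-1/e)\,H\,(\Gamma-1-\log\Gamma).\tag{15}$$

Under the same errors, every initial policy approaches this run. At absorbing states, (3) contracts differences of log-odds by the factor $\alpha$. At state $k$, the same contraction is driven by a difference in $q_t$ that tends to zero, by induction on $k$.

**Step 3: choosing $b$.** We use the identity

$$H\kappa=\sqrt{\mathsf R/\beta}\ \min\big\{\sqrt H,\sqrt{\mathsf R/\beta}\big\}.\tag{16}$$

For part (a), let $m=\mathsf F_1/(\tau H)=\min\{H\sigma,\mathsf R\}$. When $\mathsf R\ge1$, we have $\sqrt{\mathsf R}\le m\le\min\{\mathsf R,H\kappa\}$. Take $b=c_0m$. By (13) and (16),

$$b/\omega\le\max\big\{b/2,\ 2\sqrt{B_0b/\beta}\big\}\le\max\big\{c_0,\ 2\sqrt{B_0c_0}\big\}\,H\kappa.$$

Fix a sufficiently small absolute constant $c_0$, and then take $C$ so large that $b\ge4B_0$. Then $\omega\ge\beta$, both conditions in (14) hold, and $\Gamma\ge6$. It follows that $\Gamma-1-\log\Gamma\ge\Gamma/2\gtrsim m$. So (15) gives $\tau\Delta(n)\gtrsim\mathsf F_1$.

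For part (b), we may assume $\mathsf R\le C$ by part (a). Take $b=2(1+2\epsilon)$, so that $\Gamma\ge1+\epsilon/2$ and $\omega\gtrsim_\epsilon\sqrt\beta$. For small $\beta$ we have $\beta/\omega\le\epsilon$. The first condition in (14) then follows from

$$(1+2\epsilon)(1+\epsilon)\le(1-\epsilon)(1-2\epsilon)(1+10\epsilon).$$

The left side of the second condition is $\lesssim_\epsilon\beta^{-1/2}$. By (16), that condition holds once $H$ and $1/\beta$ are large in terms of $\epsilon$. Now (15) gives $\tau\Delta(n)\gtrsim_\epsilon\tau H\ge\mathsf F_1/C$. ∎

**Remark 1.** The example has $\lceil H\rceil+N+1$ states and $N+1\lesssim_\epsilon\beta^{-1/2}$ actions. The log-odds of $p_k$ are at most $|\log(\Gamma-1)|+\Delta(k-1)+H\kappa$ in absolute value. By Theorem 1, the rewards $\tau\log\pi^\star$ therefore span a range $\lesssim_\epsilon\delta+\mathsf F_0+\mathsf F_1$. They can be shifted into $[0,1]$ whenever this quantity is small.

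## 5 Discussions

The worst-case error floor of entropy-regularized NPG is now determined up to constants, except when $\eta$ lies within a constant factor of $(1-\gamma)^2\tau/\delta^2$. Three questions remain open.

- *The critical constant.* For small learning rates, our results leave the range $4\le\mathsf R\le8$ undecided. We do not claim that either endpoint is sharp.
- *Zero-mean errors.* The upper bounds hold along every sample path, but the lower bound uses biased and coordinated errors. Independent zero-mean errors may have a larger critical learning rate.
- *Other regularizers.* Lemma 3 depends on the exponential form of the update. It would be interesting to know which mirror maps have a similar transition.

## A Proofs of key lemmas

### A.1 Proof of Lemma 2

Let $v=\|\pi_{t+1}-\pi_t\|_1\le2$ at the given state. Compare $p=\pi_t$ with $p=\pi_{t+1}$ in (6), and apply Pinsker's inequality to both divergences:

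$$\mathcal T_{\pi_{t+1}}\Delta_t-\Delta_t=\langle\pi_{t+1}-\pi_t,\zeta_t\rangle-\frac{\mathsf{KL}(\pi_t\|\pi_{t+1})+\alpha\,\mathsf{KL}(\pi_{t+1}\|\pi_t)}\beta\le\sigma v-\frac{2-\beta}{2\beta}v^2\le\frac\nu H.$$

The first claim follows from (4).

The first claim gives $\Delta_{t+1}-u_{t+1}\le\nu+\alpha(\Delta_t-u_t)$. Since $\nu/\beta\le H\sigma^2$,

$$\Delta_t\le u_t+H\sigma^2+H\alpha^t\ell_0.$$

Next, (6) with $p=\pi_t$ gives $c_t\le\beta(\Delta_t+\sigma)$. Unrolling (3) then shows that $-\lambda_t\le u_t-\gamma Pu_t+2\sigma+\alpha^t\ell_0$. Averaging over $\pi_t$ yields $\mathcal T_{\pi_t}u_t\le u_t+2\sigma+\alpha^t\ell_0$. By (4),

$$\Delta_t\le u_t+2H\sigma+H\alpha^t\ell_0.$$

The smaller of the last two displayed bounds proves the second claim. ∎

### A.2 Proof of Lemma 3

Define $\phi_x(0)=0$ and

$$\phi_x'(v)=\begin{cases}e^v-1,&v\ge0,\\-(1-e^v)\min\{1,e^{-x-v}\},&v<0.\end{cases}$$

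This derivative is nondecreasing, so $\phi_x$ is convex. Integrating it shows that $\phi_x(y)\le e^y-1-y$.

Since $f(v)+f'(v)=v$, the function $G_x$ is continuously differentiable, with

$$G_x'(v)=\begin{cases}1-e^{-x-v},&x+v\ge0,\\(x+v)e^v,&x+v\le0.\end{cases}$$

In particular, $G_x(0)=f(x)$ and $G_x'(0)=f'(x)+f_-(x)$. The first inequality of the lemma follows by integrating the comparisons below.

For $v\ge0$ we claim that $G_x'(v)-G_x'(0)\le v\le\phi_x'(v)$. If $x\ge0$, the difference equals $e^{-x}(1-e^{-v})$. If $x<0$, use $G_x'(0)=x$ and $G_x'(v)\le x+v$.

For $v<0$ we claim that $G_x'(0)-G_x'(v)\le-\phi_x'(v)$. There are three cases.

- If $x+v\ge0$, equality holds.
- If $x\ge0>x+v$, the left side is $1-e^v(e^{-x-v}+x+v)\le1-e^v$.
- If $x<0$, the left side is $x(1-e^v)-ve^v\le-ve^v\le1-e^v$.

It remains to bound $\phi_x(-kx)$. For $x\le0$, the power series of the exponential gives $\phi_x(-kx)=f(kx)\le k^2f(x)$. For $x>0$,

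$$\phi_x(-kx)\le\tfrac12k^2x^2e^{-x/2},\qquad f(x)=\int_0^x(x-v)e^{-v}\,dv\ge\tfrac12x^2e^{-x/3},$$

where the last step is Jensen's inequality. ∎

## B Proof of Theorem 2(a) for large learning rates

Let $\beta>1/64$ and $c=1/(30\cdot64^2)$. Then $\sigma\le1$ and $\varsigma:=6H\sigma^2/\beta=6\mathsf R/\beta^2\le1/5$.

**Step 1: the Bellman residual of $u_t$.** Define

$$w_t=-\log\langle\pi^\star,e^{-\gamma Pu_t}\rangle,\qquad\tilde\pi_t=\pi^\star e^{w_t-\gamma Pu_t}.$$

Every policy $p$ satisfies $\mathcal T_pu_t=w_t+\mathsf{KL}(p\|\tilde\pi_t)$. By (5), $\pi_t\propto\tilde\pi_te^{E_t}$. Hoeffding's lemma therefore gives

$$\mathsf{KL}(\pi_t\|\tilde\pi_t)\le\sigma_t^2/2,\qquad\sum_a\frac{\tilde\pi_t^2}{\pi_t}=\langle\tilde\pi_t,e^{E_t}\rangle\langle\tilde\pi_t,e^{-E_t}\rangle\le e^{\sigma_t^2}.\tag{17}$$

Let $b_t=\|(w_t-u_t)_+\|$, so that $b_0=0$. The operator $\mathcal T_{\pi_t}$ is affine and fixes $\Delta_t$. Hence

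$$w_{t+1}-u_{t+1}\le\mathcal T_{\pi_t}u_{t+1}-u_{t+1}=\alpha(\mathcal T_{\pi_t}u_t-u_t)\le\alpha(b_t+\sigma_t^2/2).$$

It follows that $b_t\le(\sigma^2+\alpha^t\ell_0^2)/\beta$. Together with (8), this gives a time $t_1\lesssim t_0$ after which $H(b_t+\sigma_t^2)\le\varsigma$ and $m_t:=\|u_t\|\lesssim H$.

**Step 2: an exponential test function.** Fix $t\ge t_1$ and set $\varphi(v)=\frac12e^{-2m_t}(e^{2v}-1)$. By Cauchy–Schwarz and (17),

$$\langle\pi_t,e^{2\gamma Pu_t}\rangle\ge e^{-\sigma_t^2}\langle\tilde\pi_t,e^{\gamma Pu_t}\rangle^2\ge(1-\sigma_t^2)\,e^{2w_t}.$$

The function $\varphi$ is convex with $\varphi(0)=0$, and $0\le w_t\le m_t$. Thus

$$\gamma P_{\pi_t}\varphi(u_t)\ge\langle\pi_t,\varphi(\gamma Pu_t)\rangle\ge\varphi(w_t)-\sigma_t^2/2.$$

On $[0,m_t]$, the map $v\mapsto v-\varphi(v)$ is nondecreasing and $1$-Lipschitz. Therefore

$$\mathcal T_{\pi_t}\big(u_t-\varphi(u_t)\big)\le w_t-\varphi(w_t)+\sigma_t^2\le u_t-\varphi(u_t)+b_t+\sigma_t^2.$$

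Now (4) and $\varphi(m_t)\ge\frac25\min\{m_t,1\}$ give

$$\|\Delta_t\|\le m_t-\tfrac25\min\{m_t,1\}+\varsigma,\qquad m_{t+1}\le m_t-\beta\big(\tfrac25\min\{m_t,1\}-\varsigma\big).$$

So $m_t$ falls by at least $\beta/5$ per iteration until it is at most $1$, and it stays at most $1$ afterwards. From then on, $(m_t-\frac52\varsigma)_+$ contracts by the factor $1-2\beta/5$. After $\lesssim t_0$ further iterations, $\|\Delta_t\|\le4\varsigma\lesssim H\kappa$. ∎
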